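# Factorial Hidden Markov Models are Easy to Denoise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factorial hidden Markov model, $m$ independent Markov chains with $K$ states each emit vectors in $\mathbb R^d$. We observe the sum of these vectors in Gaussian noise of variance $\sigma^2$, and the goal of filtering is to estimate the sum.

The Bayes filter has squared error $O(\sigma^2m\log K)$ for every choice of emission vectors, but it works with $K^m$ joint states. Linear filters run in polynomial time, but their error can be of order $\sigma^2mK$. The two guarantees are exponentially far apart in their dependence on $K$.

We give a polynomial-time filter with error $\sigma^2m^2\operatorname{polylog}(mK)$ for **every** model. The bound does not depend on the norms, angles or condition number of the emissions. Without noise, we recover the hidden state with probability $0.99$ whenever every $m^2\operatorname{polylog}(mK)$ emission vectors are linearly independent. For slowly switching chains, we obtain error proportional to the switching rate, uniformly in time.

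## 1 Introduction

The *factorial hidden Markov model* (FHMM) of Ghahramani and Jordan [GJ97] is a standard model for a signal with several independent causes. It consists of independent Markov chains $X^1,\dots,X^m$ on $[K]$ and *emission vectors* $\mathbf w_i(a)\in\mathbb R^d$. At time $t$ we observe
$$\mathbf y_t=\mathbf v_t+\sigma\mathbf g_t,\qquad \mathbf v_t=\sum_{i=1}^m\mathbf w_i(X^i_t),$$
where the $\mathbf g_t$ are independent standard Gaussian vectors. The parameters are known. A *filter* maps $\mathbf y_1,\dots,\mathbf y_t$ to an estimate $\widehat{\mathbf v}_t$, and its error is $\mathbb E\|\widehat{\mathbf v}_t-\mathbf v_t\|^2$. By projecting onto the span of the emissions, we may assume $d\le mK$.

**The computational gap.** Let $H\le m\log K$ be the entropy of the joint state $X_t$. The I-MMSE identity [GSV05] shows that the Bayes filter has error at most $2\sigma^2H$. However, the exact recursion takes time $O(mK^{m+1})$ per step [GJ97]; see [BS26] for recent tensor implementations. The Kalman filter is efficient, but its error approaches $\sigma^2d$ when the emissions are large and the innovations of the signal have full rank. This leaves a basic question, which to our knowledge was open:

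> Is there a filter that runs in time $\operatorname{poly}(m,K)$ and has error $\sigma^2\operatorname{poly}(m,\log K)$ on every FHMM?

**Known algorithms.** Gibbs sampling and variational inference [GJ97], and convex relaxations [KJ12, SGSX16], are used in practice. We know of no such guarantee for any of them. Boyen and Koller [BK98] bound the error of a factored filter assuming that each projection onto product distributions loses little. The guarantees of [RvH15, RW22] need the likelihood to be local with respect to a graph. With general emissions, every pair of chains interacts.

A single time step can also be treated as sparse regression on the $mK$ emission vectors. The usual bounds of order $\sigma^2$ then require incoherence or a restricted eigenvalue condition [CP09, BRT09]. The closest earlier work is by Chandrasekaran, Meka and Stavropoulos [CMS25], who handle worst-case designs when the support is uniformly random. Their squared error scales with $\sigma$ times a bound on the norm of the signal, so it becomes worse than $\sigma^2d$ for strong signals. Their method also does not identify the support.

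### Our results

We answer the question in the affirmative. In this subsection, $N=\max(3,mK)$ and running times are per time step.

**Theorem 1.1.** *There is a randomized filter that runs in time $\operatorname{poly}(N)$ and satisfies, for every FHMM and every $t$,*
$$\mathbb E\|\widehat{\mathbf v}_t-\mathbf v_t\|^2\le C\sigma^2(H+\log^2N)^2\log N,$$
*where $H$ is the entropy of $X_t$ and $C$ is a universal constant.*

The bound depends on $H$ rather than $m$, so it is also useful when there are many chains and most are idle.

Recovering the state requires some assumption, since different states may give the same signal. Linear independence of small sets of emissions is enough.

**Theorem 1.2.** *Let $2m+4\le\kappa\le mK$. Suppose that every $\kappa$ of the emission vectors form a matrix whose $\kappa$-th singular value is greater than $2N\sigma$. There is a $\operatorname{poly}(N)$-time algorithm that, given $\kappa$ and $\mathbf y_t$, outputs $X_t$ with probability at least $1-C(H+\log^2N)^2/\kappa$.*

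For $\sigma=0$, the hypothesis only asks that every $\kappa$ emissions be linearly independent. Thus emissions in general position can be decoded in dimension $m^2\operatorname{polylog}N$, however ill-conditioned they are. Linear inversion needs dimension about $mK$.

These two algorithms use only the current observation. When the chains move slowly, the past lets us do better.

**Theorem 1.3.** *Suppose that each chain, from each state, changes state with probability at most $p\in(0,1]$. Let $\Gamma=3mKd/p$ and $\gamma\in(0,1]$. There is a randomized filter that runs in time $\Gamma^{O(1/\gamma)}$ and satisfies, for all $t\ge1/p$,*
$$\mathbb E\|\widehat{\mathbf v}_t-\mathbf v_t\|^2\le C\sigma^2\cdot mp\cdot\min(m,\sqrt d)\cdot d^\gamma\cdot(\gamma^{-1}\log\Gamma)^7 .$$

Here $mp$ bounds the expected number of switches per step. No mixing assumption is needed, and the error does not grow with $t$.

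**Remark 1.4 (What is not optimal).** Our bounds exceed the entropy bound for the Bayes filter. Up to logarithms, the loss is a factor $H$ in Theorem 1.1 and $\min(m,\sqrt d)\,d^\gamma$ in Theorem 1.3. Section 7 shows that the quadratic dependence on $m$ is necessary for the kind of product approximation we construct. It does not rule out other algorithms.

## 2 Notation

Vectors and matrices are bold, norms are Euclidean, and logarithms are natural. The letter $C$ denotes universal constants that may change from line to line. Running times count operations on real numbers, including elementary functions, Gaussian sampling and eigendecompositions.

We write $H(q)$ for the entropy of a distribution $q$, and $\mathsf{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance. This is a metric, and applying the same Markov kernel to both arguments cannot increase it. Moreover $\mathrm{TV}\le\mathsf{hel}\le\sqrt{\chi^2}$, and every event $E$ satisfies
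$$P(E)\le2Q(E)+2\,\mathsf{hel}(P,Q)^2.\tag{1}$$

We often *split* an observation $\mathbf y\sim\mathcal N(\mathbf v,\sigma^2\mathbf I)$ into $M$ copies, a standard device (see, e.g., [LDWR25]). Draw $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ independently from $\mathcal N(0,M\sigma^2\mathbf I)$, let $\bar{\boldsymbol\xi}$ be their average, and set $\mathbf y^{[n]}=\mathbf y+\boldsymbol\xi_n-\bar{\boldsymbol\xi}$. Computing covariances shows that, given $\mathbf v$, the copies are independent with law $\mathcal N(\mathbf v,M\sigma^2\mathbf I)$.

## 3 Proof Overview

All three results reduce to one problem. An *additive model* has a hidden state $x=(x_1,\dots,x_m)$ drawn from a known product distribution $\pi$ on finite sets $\Omega_1\times\dots\times\Omega_m$. We observe
$$\mathbf y\sim\mathcal N(\mathbf v(x),\sigma^2\mathbf I_d),\qquad\mathbf v(x)=\sum_i\mathbf w_i(x_i).$$
We fix $N\ge\max(3,d,\sum_i|\Omega_i|)$ and put
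$$H=H(\pi),\qquad L=8H+32\log^2N.$$

### 3.1 Two Easy Cases

**Low dimension.** If $\mathbf v(x)$ is close to a known affine subspace of dimension $s$, projecting onto that subspace gives error about $\sigma^2s$.

**Orthogonal emissions.** If different components emit orthogonal vectors, the likelihood factorizes. The posterior is then a product distribution, and we can compute it one component at a time.

### 3.2 Calibrated Beliefs and Denoising

In general the posterior is far from a product. We will extract only part of the information in $\mathbf y$, chosen so that the posterior given that part is nearly a product and nearly low-dimensional.

**Definition 3.1 (Belief).** A *belief* is a product distribution $q$ on hidden states. Let $\boldsymbol\mu(q)$ and $\boldsymbol\Sigma(q)$ be the mean and covariance of $\mathbf v(x)$ under $x\sim q$. The *effective dimension* of $q$ at scale $\lambda\ge0$ is
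$$r_\lambda(q)=\operatorname{tr}\big[\boldsymbol\Sigma(q)(\boldsymbol\Sigma(q)+\lambda\mathbf I)^{-1}\big].$$
When $\lambda=0$, inverses are pseudoinverses, so $r_0$ is the rank.

**Definition 3.2 (Calibration).** Suppose that a randomized algorithm computes a belief $q$ from $\mathbf y$. Let $P$ be the law of $(x,q)$. Let $P^\circ$ be the law of $(x',q)$, where $x'$ is a fresh draw from $q$. The output is *$\delta$-calibrated* if $\mathsf{hel}(P,P^\circ)^2\le\delta$.

In words, someone who sees only $q$ can hardly tell the true state from a sample of $q$. The prior is perfectly calibrated, but its effective dimension can be large. Our main technical result achieves both properties together.

**Theorem 3.3 (Finding a calibrated belief).** *Let $L^2\le s\le N$ and $\lambda=\sigma^2L^2/s$. There is a $\operatorname{poly}(N)$-time algorithm that, in every additive model, outputs a $(CL^2/s)$-calibrated belief $q$ such that $\Pr[r_\lambda(q)>s]\le CL^2/s$.*

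Such a belief reduces denoising to the first easy case. Trying geometrically spaced values of $s$ gives the following bound.

**Theorem 3.4 (Denoising).** *There is a $\operatorname{poly}(N)$-time algorithm that, in every additive model, outputs $\widehat{\mathbf v}$ with $\mathbb E\|\widehat{\mathbf v}-\mathbf v(x)\|^2\le C\sigma^2L^2\log N$.*

*Proof of Theorem 1.1.* The states $X^1_t,\dots,X^m_t$ are independent, and their laws can be updated with one matrix-vector product each. Apply Theorem 3.4 to $\mathbf y_t$. ∎

### 3.3 Constructing a Calibrated Belief

**Progress against error.** Suppose that the current belief has effective dimension greater than $s$. Center and whiten the components, obtaining independent vectors $\mathbf u_i$ with $\sum_i\mathbb E\|\mathbf u_i\|^2=1$. Now look at their sum at a very small signal-to-noise ratio $\epsilon$. This reveals about $\epsilon/2$ nats of information.

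The only part of the log-likelihood that couples different components is $-\epsilon\sum_{i<j}\langle\mathbf u_i,\mathbf u_j\rangle$. The vectors are independent and their covariance is spread over more than $s$ directions, so this term has standard deviation at most $\epsilon/\sqrt s$. We drop it and update as in the second easy case. There are at most about $L$ nats to learn, so the accumulated error is $O(L/\sqrt s)$.

**Handling adaptivity.** After one step the true posterior is no longer a product, and the next whitening matrix depends on the data. We therefore compare the real run with a reference run in which the hidden state is slightly reweighted before each step. The reweighting cancels the dropped term, so the beliefs of the reference run are exact posteriors.

**Earlier techniques.** Repeated observation through a whitened Gaussian channel is Eldan's stochastic localization [Eld13], in the interpretation of [EM22]. Charging its progress to entropy appears in [Eld20, EM22]. Those works follow the exact posterior, which we cannot compute. Keeping a product approximation after each update is assumed density filtering [BK98, Min01]. Using a random support to overcome a worst-case design, at a quadratic price in dimension, appears in [CMS25]. Our contribution is to show that the product approximation stays accurate along the whitened channel until the belief is low-dimensional.

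## 4 Phase 1: Finding a Calibrated Belief

In this section we prove Theorem 3.3. Set
$$\theta=N^{-2},\quad\Lambda=\log(1/\theta),\quad\epsilon=\frac{\theta}{20m},\quad J=\lceil6L/\epsilon\rceil,\quad M=J\lceil\log_2(1/\theta)\rceil.$$
Then $\Lambda\ge2$ and $L=8(H+\Lambda^2)$, which gives
$$\epsilon J\le7L,\qquad\epsilon M\le14L\Lambda\le L^2.\tag{2}$$

To *prune* a belief, delete from each marginal all values of probability less than $\theta$, and renormalize. Every marginal keeps at least one value, and every remaining value has probability at least $\theta$. A pruned belief $q$ is *active* if $r_\lambda(q)>s$ and $H(q)\le L$.

> **Algorithm $\mathsf{Localize}(\mathbf y,s)$**
>
> Split $\mathbf y$ into $M$ copies, and let $q$ be the pruned prior. For $n=1,\dots,M$, as long as $q$ is active:
>
> 1. Set $\mathbf F=r_\lambda(q)^{-1/2}(\boldsymbol\Sigma(q)+\lambda\mathbf I)^{-1/2}$ and $\mathbf u_i(a)=\mathbf F(\mathbf w_i(a)-\mathbb E_{q_i}\mathbf w_i)$.
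> 2. Draw $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I-\epsilon M\sigma^2\mathbf F^2)$ and set $\mathbf z=\sqrt\epsilon\,\mathbf F(\mathbf y^{[n]}-\boldsymbol\mu(q))+\boldsymbol\zeta$.
> 3. Set $q_i'(a)\propto q_i(a)\exp\big(\sqrt\epsilon\langle\mathbf z,\mathbf u_i(a)\rangle-\frac\epsilon2\|\mathbf u_i(a)\|^2\big)$ for every $i$.
> 4. Replace $q$ by the pruned version of $q'$.
>
> Output $q$.

Since $M=\operatorname{poly}(N)$, the running time is polynomial. The covariance in step 2 is positive semidefinite. This is clear for $\sigma=0$. Otherwise it follows from (2) and $\|\mathbf F^2\|_{\mathrm{op}}\le1/(s\lambda)=1/(\sigma^2L^2)$.

Write $\mathbf u_i=\mathbf u_i(x_i)$ and $\mathbf u=\sum_i\mathbf u_i$. Given the true state and all earlier steps,
$$\mathbf z\sim\mathcal N(\sqrt\epsilon\,\mathbf u,\mathbf I).\tag{3}$$

### 4.1 Analysis of One Step

Fix an active belief $q$. Define the interaction $c$ and the tilted distribution $\tilde q$ by
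$$c(x)=\sum_{i<j}\langle\mathbf u_i,\mathbf u_j\rangle,\qquad\tilde q(x)=\frac{q(x)e^{\epsilon c(x)}}{Z},\qquad Z=\mathbb E_qe^{\epsilon c}.$$
Put $B=m/\theta$, so that $\epsilon B=1/20$.

**Claim 4.1.** *Under $x\sim q$:*

1. *$\mathbb E\mathbf u=0$, $\mathbb E\|\mathbf u\|^2=1$ and $\mathbb Ec^2\le1/(2s)$.*
2. *$\mathbb E[c(x)f(x_k)]=0$ for every index $k$ and function $f$.*
3. *$\|\mathbf u\|^2\le B$ and $|c|\le B/2$ on the support of $q$.*

*Proof.* The $\mathbf u_i$ are independent and centered. Let $\mathbf C_i$ be their covariances. The matrix $\mathbf C=\sum_i\mathbf C_i=\mathbf F\boldsymbol\Sigma(q)\mathbf F$ has trace $1$, and its eigenvalues are at most $1/r_\lambda(q)\le1/s$. Distinct terms of $c$ are uncorrelated, so
$$\mathbb Ec^2=\sum_{i<j}\operatorname{tr}(\mathbf C_i\mathbf C_j)\le\tfrac12\operatorname{tr}\mathbf C^2\le\frac1{2s}.$$

For item 2, each term $\langle\mathbf u_i,\mathbf u_j\rangle f(x_k)$ is linear in a centered vector that is independent of the remaining factors.

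For item 3, pruning gives $\theta\|\mathbf u_i\|^2\le\operatorname{tr}\mathbf C_i$. Hence $\sum_i\|\mathbf u_i\|^2\le1/\theta$, and Cauchy–Schwarz gives $\|\mathbf u\|^2\le B$. Finally, $2c=\|\mathbf u\|^2-\sum_i\|\mathbf u_i\|^2$. ∎

**Lemma 4.2.** *We have $\mathsf{hel}(q,\tilde q)\le\epsilon/\sqrt s$. If $x\sim\tilde q$ and $\mathbf z$ is drawn from (3), then the posterior of $x$ given $\mathbf z$ is exactly the belief $q'$ of step 3, and*
$$\mathbb E\,H(q')\le H(q)-\epsilon/3.$$

*Proof.* We have $\mathbb E_qc=0$ and $|\epsilon c|\le1/40$. Thus $1\le Z\le e^{1/40}$ and $0.95\le\tilde q/q\le1.03$. The first claim follows from
$$\chi^2(\tilde q\,\|\,q)=\frac{\operatorname{Var}_q(e^{\epsilon c})}{Z^2}\le\mathbb E_q(e^{\epsilon c}-1)^2\le2\epsilon^2\,\mathbb E_qc^2\le\frac{\epsilon^2}s.$$

The posterior is proportional to
$$q(x)\exp\Big(\epsilon c+\sqrt\epsilon\langle\mathbf z,\mathbf u\rangle-\tfrac\epsilon2\|\mathbf u\|^2\Big)=\prod_iq_i(x_i)\exp\Big(\sqrt\epsilon\langle\mathbf z,\mathbf u_i\rangle-\tfrac\epsilon2\|\mathbf u_i\|^2\Big).$$
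So it equals $q'$, and $\mathbb EH(q')=H(\tilde q)-I(x;\mathbf z)$. We bound these two terms in turn.

Let $\ell(x)=-\log q(x)$. This is a sum of functions of single coordinates, and $0\le\ell\le m\Lambda\le B$. Entropy is at most cross-entropy, and $e^t\le1+t+t^2$ for $|t|\le1$. Using $Z\ge1$ and Claim 4.1,
$$H(\tilde q)\le\mathbb E_{\tilde q}\ell\le\mathbb E_q[\ell(1+\epsilon c+\epsilon^2c^2)]\le H(q)+\epsilon^2B/2=H(q)+\epsilon/40.$$

Next, let $\bar{\mathbf u}=\mathbb E_{\tilde q}\mathbf u$ and $V=\mathbb E_{\tilde q}\|\mathbf u-\bar{\mathbf u}\|^2$. Variance is a minimum over centers, so the bounds on $\tilde q/q$ give $0.95\le V\le1.03$. With $\nu=\mathcal N(\sqrt\epsilon\,\bar{\mathbf u},\mathbf I)$, the chain rule for relative entropy gives
$$I(x;\mathbf z)=\epsilon V/2-\mathrm{KL}(\operatorname{law}(\mathbf z)\,\|\,\nu).$$
Let $\mathbf u'$ be an independent copy of $\mathbf u$, and let $Y=\langle\mathbf u-\bar{\mathbf u},\mathbf u'-\bar{\mathbf u}\rangle$. Then $\mathbb EY=0$, $\mathbb EY^2\le V^2$ and $|\epsilon Y|\le4\epsilon B<1$. Computing the Gaussian integral,
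$$\mathrm{KL}(\operatorname{law}(\mathbf z)\,\|\,\nu)\le\chi^2(\operatorname{law}(\mathbf z)\,\|\,\nu)=\mathbb Ee^{\epsilon Y}-1\le\epsilon^2V^2.$$
Since $\epsilon\le1/20$, we get $I(x;\mathbf z)\ge0.42\,\epsilon$, and the lemma follows. ∎

### 4.2 Analysis of the Whole Run

Consider the space of pairs $(x,q)$ with $x\in\operatorname{supp}q$, together with a failure state $\dagger$. Define a Markov kernel $\mathcal K$ that fixes $\dagger$ and all pairs with inactive $q$. For active $q$, it draws $\mathbf z$ from (3) and performs steps 3 and 4, moving to $\dagger$ if $x$ leaves the support.

Let $P_n$ be the law of the true state and the belief after $n$ steps, with the pair replaced by $\dagger$ if $x\notin\operatorname{supp}q$. Supports only shrink, so $P_{n+1}=P_n\mathcal K$.

Call a law on this space *exact* if, away from $\dagger$, the conditional law of $x$ given $q$ is $q$. Pruning amounts to conditioning on survival, so $P_0$ is exact.

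The reference run starts from $R_0=P_0$. Given an exact law $R_n$, form $\tilde R_n$ by changing the conditional law of $x$ from $q$ to $\tilde q$ whenever $q$ is active. Then set $R_{n+1}=\tilde R_n\mathcal K$.

**Lemma 4.3.** *Every $R_n$ is exact, and*
$$R_M(\dagger)\le N\theta,\qquad R_M(q\text{ is active})\le\theta,\qquad\mathsf{hel}(P_M,R_M)\le24L/\sqrt s.$$

*Proof.* In an active step of the reference run, $x$ has law $q'$ given $(q,\mathbf z)$, by Lemma 4.2. If we also condition on survival, its law is the pruned version of $q'$. Exactness follows by induction.

The belief marginals of the $R_n$ are those of a Markov chain. From an active $q$, this chain draws $x\sim\tilde q$, applies $\mathcal K$ and forgets $x$. A pruning that deletes $j$ values leads to $\dagger$ with conditional probability at most $j\theta$. At most $N$ values are deleted in total, including at initialization. Hence $R_M(\dagger)\le N\theta$.

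Give $q$ the potential $H(q)$, and give $\dagger$ the potential $0$. For the survival event $A$ we have $q'(A)H(q'(\cdot\mid A))\le H(q')$. By Lemma 4.2, each active step therefore lowers the expected potential by at least $\epsilon/3$.

An active belief has potential at most $L$. Starting from it, the expected number of active steps is at most $3L/\epsilon$, so the chain is still active after $J$ steps with probability at most $1/2$. Thus
$$\alpha_n:=R_n(q\text{ is active})\le2^{-\lfloor n/J\rfloor},$$
and in particular $\alpha_M\le\theta$.

Finally, $R_n$ and $\tilde R_n$ have the same belief marginal, so Lemma 4.2 gives $\mathsf{hel}(R_n,\tilde R_n)^2\le\alpha_n\epsilon^2/s$. Therefore
$$\mathsf{hel}(P_{n+1},R_{n+1})\le\mathsf{hel}(P_n,\tilde R_n)\le\mathsf{hel}(P_n,R_n)+\epsilon\sqrt{\alpha_n/s}.$$
Summing over $n$ and using (2),
$$\mathsf{hel}(P_M,R_M)\le\frac{\epsilon J}{(1-2^{-1/2})\sqrt s}\le\frac{24L}{\sqrt s}.\qquad∎$$

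The algorithm can also stop because the entropy exceeds $L$. The next claim will show that this is rare.

**Claim 4.4.** *Let $\mathcal T=\{x:\pi(x)\ge e^{-L/4}\}$. Then $\pi(\mathcal T^c)\le2/N$. Every pruned belief $q$ with $H(q)>L$ satisfies $q(\mathcal T)\le2\theta$.*

*Proof.* For $x\sim\pi$, let $Y=\sum_i\min(-\log\pi_i(x_i),\Lambda)$. This equals $-\log\pi(x)$ except with probability $N\theta$. Its terms are independent and lie in $[0,\Lambda]$, so $\mathbb Ee^{Y/\Lambda}\le e^{(e-1)H/\Lambda}$. Since $L/4=2H+2\Lambda^2$, Markov's inequality gives $\Pr[Y>L/4]\le\theta$. This proves the first statement.

Under $q$, the variable $-\log q(x)$ is a sum of independent terms in $[0,\Lambda]$ with mean greater than $L$. By the Chernoff bound, it is at most $L/2$ with probability at most $e^{-L/(8\Lambda)}\le\theta$. The other points of $\mathcal T$ have total mass at most $|\mathcal T|e^{-L/2}\le e^{-L/4}\le\theta$. ∎

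*Proof of Theorem 3.3.* Let $E$ be the union of the events $\{\dagger\}$, $\{q\text{ is active}\}$ and $\{x\in\mathcal T,\ H(q)>L\}$. Lemma 4.3 and Claim 4.4 give $R_M(E)\le(N+3)\theta\le2/N$. By (1) and $s\le N$, we get $P_M(E)\le CL^2/s$.

If the output has $r_\lambda(q)>s$, then $E$ occurs or $x\notin\mathcal T$. This proves the bound on effective dimension.

For calibration, let $P$ be the law of $(x,q)$ at the end of the real run. Then $\mathsf{hel}(P,P_M)^2=2P_M(\dagger)\le CL^2/s$, and so $\mathsf{hel}(P,R_M)\le CL/\sqrt s$. The kernel that redraws $x$ from $q$ and fixes $\dagger$ maps $P$ to $P^\circ$ and preserves $R_M$. Hence $\mathsf{hel}(P,P^\circ)\le2\,\mathsf{hel}(P,R_M)\le CL/\sqrt s$. ∎

## 5 Phase 2: Denoising and Decoding from a Calibrated Belief

### 5.1 Denoising

We first record a standard model selection bound. Its last assertion is used in Section 6.

**Lemma 5.1.** *Let $N\ge3$. Given at most $N$ fixed candidates $\mathbf a_1,\mathbf a_2,\dots$ and $\mathbf y\sim\mathcal N(\mathbf v,\mathbf I)$, we can efficiently compute $\widehat{\mathbf a}$ such that*
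$$\mathbb E\|\widehat{\mathbf a}-\mathbf v\|^2\le C\big(\min_j\|\mathbf a_j-\mathbf v\|^2+\log N\big).$$
*If $\mathbf v=0$, the expected error is at most $1/N$.*

*Proof.* Add the candidate $\mathbf a_0=0$. Let $\beta_0=0$, and let $\beta_j=\beta:=C\sqrt{\log N}$ for $j\ne0$. Choose the index $\hat\jmath$ minimizing $\|\mathbf y-\mathbf a_j\|^2+\beta_j^2$.

Put $e_j=\|\mathbf a_j-\mathbf v\|$. Let $*$ be an index minimizing $e_j$, with $*=0$ if $\mathbf v=0$. Define
$$G=\max_{j:\,\mathbf a_j\ne\mathbf a_*}\frac{|\langle\mathbf y-\mathbf v,\mathbf a_j-\mathbf a_*\rangle|}{\|\mathbf a_j-\mathbf a_*\|},$$
which is a maximum of at most $N$ absolute values of standard Gaussians. Comparing the objective at $\hat\jmath$ and at $*$ gives
$$(e_{\hat\jmath}-G)^2+\beta_{\hat\jmath}^2\le(e_*+G)^2+\beta_*^2.$$
Thus $e_{\hat\jmath}\le e_*+2G+\beta$, and the first bound follows from $\mathbb EG^2\le C\log N$.

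If $\mathbf v=0$ and $\hat\jmath\ne0$, the same inequality forces $G\ge\beta$ and $e_{\hat\jmath}\le2G$. The expected error is then at most $4\,\mathbb E[G^2\mathbf 1\{G\ge\beta\}]$. This is at most $1/N$ when the constant in $\beta$ is large. ∎

*Proof of Theorem 3.4.* We may assume $\sigma>0$. Split $\mathbf y$ into three copies, and rescale so that each has noise variance $1$.

For each $s\in\{L^2,2L^2,4L^2,\dots\}$ with $s\le d$, run $\mathsf{Localize}$ on the first copy to get a belief $q$. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\boldsymbol\Sigma(q)$ with eigenvalue greater than $\lambda=L^2/s$. Form the candidate
$$\mathbf a_s=\boldsymbol\mu(q)+\boldsymbol\Pi(\mathbf y^{[2]}-\boldsymbol\mu(q)).$$
Its squared error, averaged over the second copy, is
$$\Delta_s=\|(\mathbf I-\boldsymbol\Pi)(\mathbf v(x)-\boldsymbol\mu(q))\|^2+\operatorname{rank}\boldsymbol\Pi.$$

Suppose that $r_\lambda(q)\le s$. Each eigenvalue above $\lambda$ contributes at least $1/2$ to $r_\lambda(q)$, so $\operatorname{rank}\boldsymbol\Pi\le2s$. The remaining eigenvalues sum to at most $2\lambda s=2L^2$. If $x$ were drawn from $q$, the first term of $\Delta_s$ would therefore exceed $s$ with probability at most $2L^2/s$. Theorem 3.3 and (1) transfer this bound to the true state:
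$$\Pr[\Delta_s>3s]\le CL^2/s.$$

Add $\mathbf y^{[2]}$ itself as a candidate, with expected error $d$, and let $\Delta=\min(d,\min_s\Delta_s)$. For $3L^2\le\tau\le d$, the grid contains some $s\in(\tau/6,\tau/3]$. Hence $\Pr[\Delta>\tau]\le CL^2/\tau$, and integrating gives $\mathbb E\Delta\le CL^2\log N$.

The expected squared error of the best candidate is at most $\mathbb E\Delta$. Apply Lemma 5.1 with the third copy and undo the scaling. ∎

### 5.2 Decoding

*Proof of Theorem 1.2.* Let $s=\lfloor(\kappa-m-1)/2\rfloor$, so that $\kappa/4\le s\le N$. If $s<L^2$, the claim is vacuous for large $C$. Otherwise run $\mathsf{Localize}(\mathbf y_t,s)$, and note that $\lambda\le\sigma^2$. By Theorem 3.3 and (1), with probability at least $1-CL^2/s$ we have both $r_\lambda(q)\le s$ and $X_t\in\operatorname{supp}q$.

Let $\mathbf W$ be the matrix of all emission vectors. Let $\eta>2N\sigma$ be the least of the singular values in the hypothesis. Define $U=\{(i,a):q_i(a)>0\}$. We claim that $r_\lambda(q)\le s$ implies $|U|\le2s+m$.

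Suppose not, and choose $U'\subseteq U$ of size $2s+m+1\le\kappa$. Let $\boldsymbol\Pi$ project onto the vectors supported on $U'$ whose entries sum to zero within each chain. Its rank is at least $2s+1$. Since $q$ is pruned, every $\mathbf f\in\mathbb R^{mK}$ satisfies
$$\sum_i\operatorname{Var}_{a\sim q_i}f_{i,a}\ge\theta\sum_i\min_{b\in\mathbb R}\sum_{a:(i,a)\in U'}(f_{i,a}-b)^2=\theta\|\boldsymbol\Pi\mathbf f\|^2.$$
Thus $\boldsymbol\Sigma(q)\succeq\theta\,\mathbf W\boldsymbol\Pi\mathbf W^\top$. The right side has at least $2s+1$ eigenvalues of size at least $\theta\eta^2>\lambda$. This gives $r_\lambda(q)>s$, a contradiction.

Now regress $\mathbf y_t$ on the fewer than $\kappa$ emission vectors indexed by $U$. The coefficient vector is within distance $\sigma\|\mathbf g_t\|/\eta\le\|\mathbf g_t\|/(2N)$ of the indicator vector of $X_t$. Since $d\le N$, this distance is less than $1/2$ except with probability $1/N$. Rounding the coefficients recovers $X_t$. ∎

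## 6 The Slow Switching Setting

We now prove Theorem 1.3. As in wavelet shrinkage [DJ94], we estimate Haar coefficients of the signal separately. A chain contributes to such a coefficient only if it switches inside the corresponding window. Short windows therefore give additive models of low entropy, even when $m$ is large.

Put
$$\rho=mp,\qquad k=d^{-\gamma}\min(m,\sqrt d),\qquad\mathcal L=\gamma^{-1}\log\Gamma.$$
Let $b_*$ be the largest power of two that is at most $\max(1,k/\rho)$. Then $k/(2\rho)\le b_*\le1/p$. For $2\le b\le b_*$, we also have $\rho b\le k$ and $pb\le d^{-\gamma}$.

### 6.1 Estimating One Window

**Lemma 6.1.** *Let $b\le b_*$ and $\mathbf D=\sum_{j=1}^b\phi_j\mathbf v_{t-b+j}$, where $\sum_j\phi_j^2=1$. In time $\Gamma^{O(1/\gamma)}$ we can estimate $\mathbf D$ with expected squared error at most*

1. *$C\sigma^2\min(d,m^2)\mathcal L^5$ in general;*
2. *$C\sigma^2\rho b(1+\rho b)\mathcal L^5$ if $\sum_j\phi_j=0$.*

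*Proof.* The same combination of the observations equals $\mathbf D$ plus independent $\mathcal N(0,\sigma^2\mathbf I)$ noise. It already has error $\sigma^2d$. For the other bounds, split it into two copies. We build candidates from the first copy, always including that copy itself. We then select among them with the second copy, using Lemma 5.1.

Let $j_0=\lceil1/\gamma\rceil$. Call a path *calm* if it switches at most $j_0$ times in the window. For $b=1$ all paths are calm. Otherwise, a union bound over chains and switch times gives
$$\Pr[\text{some path is not calm}]\le m(pb)^{j_0+1}\le\rho b/d.$$
Conditionally on this event, the selected estimate has expected error $O(\sigma^2(d+\mathcal L))$. So the event contributes $O(\sigma^2\rho b\,\mathcal L)$, which is also $O(\sigma^2m\mathcal L)$.

Each chain has at most $K(bK)^{j_0}$ calm paths, which we can list with their probabilities. From now on take $N=\Gamma^{j_0+1}$, so that $\log N=O(\mathcal L)$.

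For item 1, condition on all paths being calm. They remain independent, and $\mathbf D$ is the signal of an additive model with entropy at most $m\log N$. Theorem 3.4 supplies a candidate with conditional error $O(\sigma^2m^2\mathcal L^5)$.

For item 2, all constant paths contribute the zero vector, so we merge them into one *null* value for each chain. Let $E_i$ be the event that all paths are calm and $i$ is the smallest index of a chain that switches. This is an intersection of events about individual chains, so the conditional law is a product.

Under this law, each chain other than $i$ is non-null with probability at most $pb$. Its entropy is therefore at most $pb\log(eN/p)$. Chain $i$ has entropy at most $\log N$, so the total is $O((1+\rho b)\mathcal L)$.

For every $E_i$ of positive probability, run Theorem 3.4 with the corresponding prior and add the result to the candidates. Given $E_i$, the selected estimate has expected error $O(\sigma^2(1+\rho b)^2\mathcal L^5)$. These events are disjoint, with total probability at most $\min(1,\rho b)$. Together they contribute $O(\sigma^2\rho b(1+\rho b)\mathcal L^5)$.

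In the remaining case no chain switches and $\mathbf D=0$. The last assertion of Lemma 5.1 bounds the error by $2\sigma^2/N\le2\sigma^2\rho$. ∎

### 6.2 Combining the Windows

*Proof of Theorem 1.3.* Let $\mathbf A_b$ be the average of $\mathbf v_{t-b+1},\dots,\mathbf v_t$. This is defined for all $b\le b_*$, since $t\ge1/p$. We have
$$\mathbf v_t=\mathbf A_{b_*}+\sum_{b\in\{2,4,\dots,b_*\}}(\mathbf A_{b/2}-\mathbf A_b).$$

The vector $\sqrt b\,(\mathbf A_{b/2}-\mathbf A_b)$ has coefficients $\pm b^{-1/2}$ that sum to zero. By item 2 of Lemma 6.1, we can estimate each difference with error $C\sigma^2\rho(1+k)\mathcal L^5$.

Applying item 1 to $\sqrt{b_*}\,\mathbf A_{b_*}$, we can estimate $\mathbf A_{b_*}$ with error
$$C\sigma^2\min(d,m^2)\mathcal L^5/b_*\le2C\sigma^2\rho\min(m,\sqrt d)\,d^\gamma\mathcal L^5.$$

Output the sum of these $O(\mathcal L)$ estimates. The triangle inequality for root mean squared error gives the theorem. ∎

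## 7 Lower Bounds for Calibrated Beliefs

The quadratic effective dimension in Theorem 3.3 is optimal up to logarithms, even with unlimited computation.

**Theorem 7.1.** *Let $m$ be even, $d=K\ge50m^2$ and $\sigma=0$. Let each $x_i$ be uniform on $[K]$, and let $\mathbf w_i(a)$ be the basis vector $\mathbf e_a$. Any $10^{-4}$-calibrated belief computed from $\mathbf y$ satisfies $r_0(q)\ge m^2/12-m$ with probability at least $0.9$.*

*Proof.* Split the components into halves, writing $x=(x_A,x_B)$ and $q=q_A\otimes q_B$. Exchanging the halves preserves both the prior and $\mathbf y$. Hence $(x_A,q)$ and $(x_B,q)$ have the same law. Since $\mathrm{TV}(P,P^\circ)\le0.01$, it follows that $\mathbb E\,\mathrm{TV}(q_A,q_B)\le0.02$.

Given $q$, draw $x'$ and $x''$ independently from $q_A$. The law of $(x',x'')$ is within total variation distance $0.03$ of the prior. Under the prior, two entries coincide with probability at most $m^2/(2K)\le0.01$. So all $m$ entries of $(x',x'')$ are distinct with probability at least $0.96$. By Markov's inequality, with probability at least $0.92$ over $q$ they are distinct with conditional probability at least $1/2$.

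Fix such a $q$. Let $p_a$ be the probability that $a$ occurs in $x'$, and let $U=\{a:p_a>0\}$. Then $\sum_ap_a\ge m/4$.

When balls are thrown independently into bins, not necessarily with the same law, the occupancy numbers $n_a$ are negatively associated [DR98]. In particular, $\mathbb E\prod_af_a(n_a)\le\prod_a\mathbb Ef_a(n_a)$ for nonnegative nonincreasing functions $f_a$. Applying this first to $x'$ and then to $x''$,
$$\tfrac12\le\Pr[x'\text{ and }x''\text{ share no value}]\le\prod_a(1-p_a^2)\le\exp\Big(-\frac{m^2}{16|U|}\Big).$$
Thus $|U|\ge m^2/12$.

The range of $\boldsymbol\Sigma(q)$ contains $\mathbf e_a-\mathbf e_b$ whenever $a$ and $b$ lie in the support of the same marginal. Adding one basis vector per component gives a space containing $\mathbb R^U$. Therefore $r_0(q)\ge|U|-m$. ∎

## 8 Conclusions

Every factorial hidden Markov model with additive Gaussian observations can be denoised in polynomial time, with error nearly quadratic in the entropy of its state. The only structure needed is the independence of the chains.

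The main remaining question is whether error $\sigma^2(1+H)\operatorname{polylog}N$ is achievable in polynomial time for every additive model. Theorem 7.1 shows that such an algorithm would have to go beyond calibrated product beliefs of low dimension. A second question is whether similar guarantees hold when the emission vectors must be learned from data.
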